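# Collapse of the Variational Information Bottleneck: Locating the Threshold with Maximal Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Variational Information Bottleneck (VIB) is used as a tractable substitute for the Information Bottleneck (IB). Flexible VIB goes one step further and replaces the VIB objective by its second-order Taylor approximation. When labels are noisy, each of these three objectives has a threshold in $\beta$ above which it is optimal to learn nothing. We ask whether the exact VIB follows IB or its own Taylor approximation, whose threshold is the squared maximal correlation $\rho^2$ of input and label. For two balanced classes, we prove that the VIB threshold is exactly $\rho^2$. For $d$ balanced classes it can exceed $\rho^{5/3}$, but it is always $O(\rho\log d)$. The upper bound holds for every log-concave prior, linear softmax classifier, encoder and latent dimension, and in this generality it is sharp up to a factor of order $\sqrt{\log d}$. As a result, the IB threshold can tend to $1$ while the VIB threshold tends to $0$, and VIB can need exponentially more rate than IB to extract half a bit.

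## 1 Introduction

The Information Bottleneck (Tishby et al., 2000) looks for a representation $Z$ of an input $X$ that predicts a label $Y$. It maximizes
$$I(Z;Y)-\beta I(X;Z)$$
over Markov chains $Y\leftrightarrow X\leftrightarrow Z$. VIB (Alemi et al., 2016) maximizes a lower bound on this quantity, usually built from a Gaussian prior and a linear softmax classifier. Kudo et al. (2024) expand the log likelihood of that classifier to second order and solve the resulting problem in closed form. Their method, Flexible VIB (FVIB), gives a nontrivial model for every $\beta\in[0,1)$.

However, their solution assigns a single label to each input. If an input can carry several labels, as in a noisy population or a dataset with soft labels, the useful range of $\beta$ can be much shorter. For IB, its endpoint is the hypercontractivity coefficient, and Wu et al. (2019) propose estimating this coefficient to guide the choice of $\beta$ in VIB. The Taylor approximation suggests a different endpoint. It is not clear in advance which is closer, since an expansion at the origin does not see models with large weights and little noise.

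In this paper, we bound the endpoint of the exact VIB objective globally. We first compute the threshold of the Taylor approximation. We then show that this threshold is exact for two classes and is never wrong by more than a square root and a logarithm. A polynomial error does occur for many classes. Finally, we give examples in which VIB is far from IB. Table 1 collects them.

**Table 1.** Collapse thresholds for the problems of Sections 3.2 and 5.

| Problem | Taylor | Exact VIB | IB |
|---|---|---|---|
| Rare input, two classes | $\frac{\alpha}{2-\alpha}$ | $\frac{\alpha}{2-\alpha}$ | $\ge\frac{\log 2}{1+\log(2/\alpha)}$ |
| Rare input, $\alpha=(\log d)^{-3}$ | $\le(\log d)^{-3}$ | $O((\log d)^{-1/2})$ | $1-o(1)$ |
| Hadamard labels, large $d$ | $2/d$ | between $d^{-5/6}$ and $O(d^{-1/2})$ | $\ge 1/\log_2 d$ |

## 2 Analysis of the Collapse Threshold

We recall the objective, define the three thresholds, and describe what a local analysis gives.

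### 2.1 Variational Information Bottleneck

A model consists of a prior $r$ on $\mathbb R^\kappa$, an encoder that draws $Z\sim\nu_x$ when $X=x$, and a classifier $q(\cdot|z)=\mathrm{Softmax}(Wz+b)$. Write $p_y=P(Y=y)$. The *gain* and the *rate* of the model, in nats, are
$$G=\mathbb E\log\frac{q(Y|Z)}{p_Y},\qquad R=\mathbb E\,D_{KL}[\nu_X\|r].$$
Up to the constant $H(Y)$, the VIB objective is $G-\beta R$. The usual variational bounds and data processing give
$$G\le I(Z;Y)\le I(X;Z)\le R.\tag{1}$$
The collapsed model, with $\nu_x=r$ and $q(y|z)=p_y$, has objective $0$.

### 2.2 Settings for Analysis

Throughout, $X$ takes finitely many values, $Y\in\{1,\dots,d\}$, all these values have positive probability, and $X$ and $Y$ are not independent. Their maximal correlation $\rho\in(0,1]$ is the smallest nonnegative number such that
$$\operatorname{Var}\big(\mathbb E[f(Y)|X]\big)\le\rho^2\operatorname{Var}f(Y)\quad\text{for all }f.\tag{2}$$
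It is symmetric in $X$ and $Y$.

The *standard setting* is that of Kudo et al., with noisy labels allowed:

- The classes are balanced.
- The prior is $r=\mathcal N(0,I)$, and $\kappa$ is arbitrary.
- The encoder is $\nu_x=\mathcal N(\mu(x),\Sigma(x))$, with no restriction on $\mu(x)$ or on $\Sigma(x)\succ0$.
- The bias $b$ is zero.

Let $\beta_{VIB}$ be the supremum of $G/R$ over standard models with $R>0$. The collapsed model is globally optimal exactly when $\beta\ge\beta_{VIB}$. Define $\beta_T$ in the same way, after replacing $\log q(y|z)$ by its second-order Taylor polynomial at $z=0$. The threshold of IB is $\beta_{IB}=\sup I(Z;Y)/I(X;Z)$.

### 2.3 The Local Threshold

**Lemma 2.1.** *In the standard setting,*
$$\beta_T=\rho^2\le\beta_{VIB}\le\beta_{IB}.$$
*Moreover, a model with $\Sigma(x)\succeq\sigma^2I$ for all $x$ satisfies $G\le\rho^2R/\sigma^2$.*

Appendix A.1 gives the proof. If $Y$ is a function of $X$, then $\rho=1$ and all three thresholds equal $1$. This is the case solved by FVIB.

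The second statement shows that a model can beat the Taylor threshold by a large factor only if its noise is small. It also shows that the FVIB covariance $\Sigma=\beta I$ cannot beat the collapsed model when $\beta\ge\rho$. It gives no bound on $\beta_{VIB}$, because the rate charges only logarithmically for reducing the noise.

## 3 Main Results

We first prove an upper bound that needs no assumption on the encoder. We then ask when the local value $\rho^2$ is the true threshold.

### 3.1 A Square-Root Bound in Every Latent Dimension

Define
$$\ell=1+\max_{x,y}\log\frac{P(Y=y|X=x)}{p_y}.$$
For balanced classes, $1\le\ell\le1+\log d$.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every distribution of $(X,Y)$, every $\kappa$, every log-concave prior density on $\mathbb R^\kappa$, every encoder and every $W$ and $b$,*
$$G\le C\rho\,\ell\,R.$$
*In particular, in the standard setting, $\rho^2\le\beta_{VIB}\le C\rho(1+\log d)$.*

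The proof is given in Appendix A.2. Its main step reweights the classes so that no single logit dominates. The prior, tilted by the reweighted cross-entropy, remains log-concave. This allows the second-moment inequality (2) to control exponential moments.

The theorem covers Gaussian priors with learned mean and covariance, Laplace priors, and uniform priors on convex bodies. A wider latent space, full covariances or a non-Gaussian encoder cannot prevent collapse once $\beta\ge C\rho\ell$. To avoid it, one must give up either log-concavity of the prior or linearity of the classifier.

### 3.2 Exactness of the Taylor Threshold

**Theorem 3.2.** *In the standard setting with $d=2$, we have $\beta_{VIB}=\rho^2$. The inequality $G\le\rho^2R$ remains true for non-Gaussian encoders.*

The proof is given in Appendix A.3. For two classes, the expansion at the origin therefore finds the global threshold. It is natural to expect the same for all $d$, at least up to logarithmic factors. This is false.

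**Theorem 3.3.** *For infinitely many $d$, there is a pair $(X,Y)$, each uniform on $d$ values, with*
$$\rho^2=2/d,\qquad \ell=1+\log2,\qquad I(X;Y)=\log2,\qquad \beta_{VIB}\ge\rho^{5/3}.$$
*The last bound is achieved with a covariance $\sigma^2I$ shared by all inputs.*

The construction is in Appendix A.4. Each input allows half of the labels, according to a Hadamard matrix. We find logits of rank far below $d$ that are constant on the allowed labels and smaller on the others. Transmitting these logits precisely costs only a logarithmic rate per dimension.

## 4 Related Works

### 4.1 The Onset of Learning

Anantharam et al. (2013) showed that $\beta_{IB}$ can be strictly larger than $\rho^2$. Wu et al. (2019) studied it as the threshold of learnability and related it to conspicuous subsets of the data. Ngampruetikorn & Schwab (2021) showed that perturbations with a fixed support find only $\rho^2$, whereas the true onset of IB is found by creating new, rare representation values.

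These works characterize IB or study local stability. For the exact VIB objective, the best earlier general bounds that we know are $\rho^2\le\beta_{VIB}\le\beta_{IB}$. Theorem 3.1 can improve the upper bound from $1-o(1)$ to $o(1)$. The CIFAR-10 experiments of Wu & Fischer (2020) use a mixture prior and a two-layer classifier, so they fall outside its hypotheses.

### 4.2 Quadratic Models

Spectral thresholds are known for Gaussian IB (Chechik et al., 2005) and for linear or quadratically approximated autoencoders (Lucas et al., 2019; Sicks et al., 2021). The identity $\beta_T=\rho^2$ is a routine variant of these calculations and of that of Kudo et al. Theorems 3.1–3.3 concern the softmax likelihood itself. The Gaussian mixture used for Theorem 3.2 is the Pólya–Gamma representation (Polson et al., 2013).

### 4.3 Low-Rank Classifiers

The softmax bottleneck (Yang et al., 2018) and Forster's (2002) spectral bound on sign rank limit linear classifiers of a given dimension. Theorem 3.1 leaves the dimension free and bounds the rate. Its reweighting step is inspired by Forster's rescaling argument.

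It is known that tensor powers of a $4\times4$ Hadamard matrix have sublinear sign rank (see Alon et al., 2016). Theorem 3.3 starts from this fact. It also needs the entrywise absolute value of the representing matrix to have low rank.

## 5 Examples

We address three questions: (1) Can VIB collapse where IB does not? (2) How much additional rate can VIB need? (3) Is the square root in Theorem 3.1 necessary? All comparisons are analytic.

### 5.1 Can VIB Collapse Where IB Does Not?

Let $Y$ be uniform and $0<\alpha\le1$. In the *rare input problem*, we set $X=1$ with probability $\alpha$ when $Y=1$, and $X=0$ in all other cases. Since $X$ is binary,
$$\rho^2=\frac{\operatorname{Var}\mathbb E[X|Y]}{\operatorname{Var}X}=\frac{\alpha(d-1)}{d-\alpha}\le\alpha.$$
We also have $I(X;Y)\ge\frac\alpha d\log d$ and $H(X)\le\frac\alpha d(1+\log\frac d\alpha)$. Taking $Z=X$ gives
$$\beta_{IB}\ge\frac{\log d}{1+\log(d/\alpha)}.$$

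For $d=2$, Theorem 3.2 gives $\beta_{VIB}=\alpha/(2-\alpha)$, while $\beta_{IB}$ is at least of order $1/\log(2/\alpha)$.

For $\alpha=(\log d)^{-3}$ and $d\to\infty$, we have $\beta_{IB}\to1$, while Theorem 3.1 gives $\beta_{VIB}\to0$. Thus, for any fixed $\beta\in(0,1)$ and all large $d$, IB learns a nontrivial representation and VIB collapses.

### 5.2 How Much Additional Rate Can VIB Need?

Consider the problems of Theorem 3.3. IB extracts the whole available bit at rate $\log d$, by taking $Z=X$. By Theorem 3.1, any model with a log-concave prior and a linear softmax classifier needs $R=\Omega(\sqrt d)$ to gain half a bit. This is exponential in the rate used by IB.

### 5.3 Is the Square Root Necessary?

**Proposition 5.1.** *Consider the rare input problem with $\alpha\log d\le1$. There is a model with a one-dimensional Laplace prior and zero bias for which $0<R<\infty$ and*
$$G\ge\tfrac1{25}\,\rho\sqrt{\log d}\;R.$$

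Appendix A.5 gives the proof. Here $\ell=1+\log d$. Over log-concave priors, the power of $\rho$ in Theorem 3.1 is therefore optimal, and the whole bound is sharp up to $O(\sqrt\ell)$. With two classes, changing the prior from Gaussian to Laplace moves the threshold of this problem from $\rho^2$ to $\Theta(\rho)$.

## 6 Conclusions

With noisy labels, the useful range of $\beta$ in VIB is controlled by maximal correlation and can be far shorter than in IB. The Taylor approximation behind FVIB finds this range exactly for two balanced classes. For many classes it can underestimate the range polynomially, but only up to a square root and a logarithm.

Two gaps remain. For the Gaussian prior and bounded $\ell$, we have shown only that the extremal exponent of $\rho$ lies between $1$ and $5/3$. For log-concave priors the exponent is $1$, but the best dependence on $\ell$ lies between $\sqrt\ell$ and $\ell$. We have not optimized constants, and Theorem 3.3 requires very large $d$.

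## A Proofs

We use two standard facts. The first is the Gibbs variational inequality. For $\beta>0$ and any function $k$ bounded above,
$$\int k\,d\nu-\beta D_{KL}[\nu\|r]\le\beta\log\int e^{k/\beta}dr.\tag{3}$$

The second follows from Borell's lemma (Borell, 1974; Brazitikos et al., 2014, Section 2.4). There is an absolute constant $c_0\ge1$ such that every affine function $A$ of a log-concave random vector satisfies $(\mathbb E|A|^j)^{1/j}\le c_0j\,\mathbb E|A|$ for all $j\ge1$. Put $B=2e^2c_0^2$. Taking $j=2$, and summing the exponential series, gives respectively
$$\mathbb EA^2\le B(\mathbb E|A|)^2,\tag{4}$$
$$\log\mathbb Ee^A\le\mathbb EA+B\,\mathbb EA^2\quad\text{whenever }\mathbb EA^2\le B^{-2}.\tag{5}$$

### A.1 Proof of Lemma 2.1

Subtracting a common vector from the rows $w_y$ of $W$ does not change $q$, so assume $\mathbb Ew_Y=0$. Put $K=\mathbb Ew_Yw_Y^\top$ and $t_x=\mathbb E[w_Y|X=x]$. The Taylor polynomial of $\log(q(y|z)/p_y)$ is $w_y^\top z-\frac12z^\top Kz$.

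For fixed $W$, the Taylor objective is maximized by $\mu(x)=(K+\beta I)^{-1}t_x$ and $\Sigma(x)=\beta(K+\beta I)^{-1}$. Its value there is
$$\tfrac12\mathbb E\,t_X^\top(K+\beta I)^{-1}t_X-\tfrac\beta2\log\det(I+K/\beta).$$
By (2), $\mathbb Et_Xt_X^\top\preceq\rho^2K$. At $\beta=\rho^2$, the value is therefore at most
$$\frac\beta2\sum_i\Big[\frac{\lambda_i}{1+\lambda_i}-\log(1+\lambda_i)\Big]\le0,$$
where the $\lambda_i$ are the eigenvalues of $K/\beta$. Hence $\beta_T\le\rho^2$.

Next, choose $f$ with mean $0$ and variance $1$ that attains equality in (2). Let $\xi$ denote independent standard Gaussian noise. Take $\kappa=1$, $w_y=\epsilon f(y)$ and $Z=\epsilon\rho^{-2}\mathbb E[f(Y)|X]+\xi$. Then $R=\epsilon^2/(2\rho^2)$, and both the exact gain and the Taylor gain equal $\epsilon^2/2+O(\epsilon^3)$. Letting $\epsilon\to0$ gives $\beta_T,\beta_{VIB}\ge\rho^2$. The bound $\beta_{VIB}\le\beta_{IB}$ follows from (1).

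Finally, suppose $\Sigma(x)\succeq\sigma^2I$. Write $Z=\mu(X)+\sigma\xi+\zeta$ with $\mathbb E[\zeta|X,Y,\xi]=0$. Let $Z'=\mathbb E[Z|Y,\xi]=\mathbb E[\mu(X)|Y]+\sigma\xi$. Since $\log q(y|\cdot)$ is concave,
$$G\le\mathbb E\log\frac{q(Y|Z')}{p_Y}\le I(Z';Y)\le\frac{\mathbb E\|\mathbb E[\mu|Y]-\mathbb E\mu\|^2}{2\sigma^2}\le\frac{\rho^2\,\mathbb E\|\mu\|^2}{2\sigma^2}\le\frac{\rho^2R}{\sigma^2}.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.1

Set $C=91B^{3/2}$, $\beta=C\rho\ell$ and $M=8\ell$. By (1), we may assume $\beta<1$ and $R<\infty$. These choices give
$$\eta:=32B^3\rho^2M^2/\beta^2\le\tfrac14.$$
Write $F_x(y)=P(Y=y|X=x)/p_y$, and write $q(y|z)\propto p_ye^{u_y(z)}$ with $u_y$ affine. We use the functions
$$\psi(v)=e^v-1-v,\qquad \varphi(t)=t\log t-t+1=\sup_a\,(ta-e^a+1).$$
They satisfy $0\le\varphi(t)\le(t-1)^2$ for $t\ge0$, and
$$|v|\le\psi(v)+\sqrt{2\psi(v)}.\tag{6}$$
For $v\ge0$, (6) follows from $v^2\le2\psi(v)$. For $v<0$, it is equivalent to $(1-e^v)^2\le2\psi(v)$, which follows by differentiation.

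**Step 1: Reweighting the classes.** For $c\in(0,1]^d$, define
$$s=\sum_yp_yc_y,\qquad v_y=u_y-\log\Big(\frac1s\sum_jp_jc_je^{u_j}\Big),\qquad\Psi=-\sum_yp_yc_yv_y.$$
Each $v_y$ is concave in $z$, so $\Psi$ is convex. Since $\sum_yp_yc_ye^{v_y}=s$, we also have $\Psi=\sum_yp_yc_y\psi(v_y)\ge0$. Direct differentiation gives $\partial\Psi/\partial c_y=p_y\psi(v_y)$.

Let $\nu$ be the log-concave probability measure proportional to $e^{-\Psi/(2\beta)}r$, and put
$$D=-2\beta\log\int e^{-\Psi/(2\beta)}dr,\qquad m_y=\mathbb E_\nu\psi(v_y),\qquad\bar\Psi=\mathbb E_\nu\Psi=\sum_yp_yc_ym_y.$$
Then $D=\bar\Psi+2\beta D_{KL}[\nu\|r]\ge\bar\Psi\ge0$ and $\partial D/\partial c_y=p_ym_y$. Differentiation under the integral is valid because, locally uniformly in $c$, $e^{v_y}$ is bounded and $|v_y|$ grows at most linearly in $z$.

Choose $c$ to minimize
$$D+\frac M2\log s-M\sum_yp_y\log c_y.$$
By Jensen's inequality, this function is at least $-\frac M2\sum_yp_y\log c_y$. It therefore attains its minimum on $(0,1]^d$. The first-order conditions are
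$$c_y\Big(m_y+\frac M{2s}\Big)\le M,\quad\text{with equality if }c_y<1.$$
Let $\delta=P(c_Y<1)$ and $t=\sum_{c_y<1}p_yc_y\le\delta$. Then $t/s=t/(t+1-\delta)\le\delta$. Summing the equalities with weights $p_y$ gives $M\delta\le\bar\Psi+M\delta/2$. Altogether,
$$c_y\le2s,\qquad c_ym_y\le M,\qquad\bar\Psi\le\min(M,D),\qquad1-s\le\delta\le2\bar\Psi/M.\tag{7}$$

**Step 2: The cost of reweighting.** Define
$$h_x(z)=\sum_yp_yF_x(y)\log\frac{q(y|z)}{p_y},\qquad k_x=\sum_yp_yc_yF_x(y)v_y,\qquad s_x=\mathbb E[c_Y|X=x].$$
Thus $G=\mathbb Eh_X(Z)$. For each $z$, there is a number $a$ with $\log(q(y|z)/p_y)=v_y+a$ for all $y$. Hence
$$h_x=\sum_yp_y\big[F_x(y)(v_y+a)-e^{v_y+a}+1\big].$$
Split each term with weights $c_y$ and $1-c_y$. The first part sums to $k_x+s_xa-se^a+s$. Applying the variational formula for $\varphi$ to both parts gives
$$h_x\le k_x+\varepsilon_x,\qquad\varepsilon_x:=s\,\varphi(s_x/s)+\sum_yp_y(1-c_y)\varphi(F_x(y)).$$

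Since $\mathbb EF_X(y)=1$, we have $\mathbb E\varphi(F_X(y))=\mathbb E[F_X(y)\log F_X(y)]\le\ell-1$. Also,
$$\mathbb E\,s\varphi(s_X/s)\le\operatorname{Var}(s_X)/s\le\operatorname{Var}(c_Y)/s\le1-s.$$
By (7), it follows that
$$\mathbb E\varepsilon_X\le\ell(1-s)\le D/4.\tag{8}$$
The same variational formula bounds $k_x$ uniformly:
$$k_x=\sum_yp_yc_y\big[F_x(y)v_y-e^{v_y}+1\big]\le\sum_yp_y\varphi(F_x(y))\le\ell.\tag{9}$$

**Step 3: Applying maximal correlation.** The functions
$$A_y:=v_y+\Psi/s=u_y-\frac1s\sum_jp_jc_ju_j$$
are affine in $z$, and $\sum_yp_yc_yA_y=0$. Therefore
$$k_x=T_x-\frac{s_x}s\Psi,\qquad T_x:=\mathbb E[c_YA_Y|X=x],$$
where $T_x$ is affine and $\mathbb ET_X(z)=0$ for every $z$. Put $\sigma_x^2=\mathbb E_\nu T_x^2$.

By (6) and (7), $c_y\mathbb E_\nu|A_y|\le c_ym_y+c_y\sqrt{2m_y}+2\bar\Psi$. Squaring and using (7) again,
$$\sum_yp_y(c_y\mathbb E_\nu|A_y|)^2\le3\big(M\bar\Psi+2\bar\Psi+4\bar\Psi^2\big)\le16M\bar\Psi.$$
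Applying (2) at each $z$, and then (4), we obtain
$$\mathbb E\sigma_X^2\le\rho^2\sum_yp_yc_y^2\,\mathbb E_\nu A_y^2\le16B\rho^2M\bar\Psi=\frac{\eta\beta^2\bar\Psi}{2B^2M}.\tag{10}$$

Call $x$ *good* if $s_x\ge s/2$ and $\sigma_x\le\beta/B$, and *bad* otherwise. Since $c_y\le\min(1,2s)$,
$$\operatorname{Var}(c_Y)/s^2\le\min\{1,(1-s)/s\}\le2(1-s).$$
Chebyshev's inequality, (2) and (7) give
$$P(s_X<s/2)\le16\rho^2\bar\Psi/M\le\eta\bar\Psi/(2M).$$
Markov's inequality and (10) give the same final bound for $P(\sigma_X>\beta/B)$. Thus
$$P(X\text{ is bad})\le\eta\bar\Psi/M\le\eta\min(1,D/M).\tag{11}$$

**Step 4: Optimizing over the encoder.** Put $\Lambda_x=\beta\log\int e^{k_x/\beta}dr$. If $x$ is good, then $k_x\le T_x-\Psi/2$, and (5) gives
$$\Lambda_x\le-D/2+\beta\log\mathbb E_\nu e^{T_x/\beta}\le-D/2+\mathbb E_\nu T_x+B\sigma_x^2/\beta.$$
If $x$ is bad, we use $\Lambda_x\le\ell$, which follows from (9), together with
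$$-\mathbb E_\nu T_x\le\sigma_x\le\beta+\sigma_x^2/\beta\le\ell+B\sigma_x^2/\beta.$$
In both cases,
$$\Lambda_x\le-D/2+\mathbb E_\nu T_x+B\sigma_x^2/\beta+(2\ell+D/2)\,\mathbf 1\{x\text{ is bad}\}.$$
When we average over $X$, the second term vanishes. By (10) and (11),
$$\mathbb E\Lambda_X\le-\frac D2+\frac{\eta D}{16}+\frac{\eta D}4+\frac{\eta D}2\le-\frac D4.$$
Finally, (3) and (8) give $G-\beta R\le\mathbb E\Lambda_X+\mathbb E\varepsilon_X\le0$. $\blacksquare$

### A.3 Proof of Theorem 3.2

By Lemma 2.1, it suffices to prove $G\le\rho^2R$. Label the classes by $\pm1$ and put $\tau_x=\mathbb E[Y|X=x]$. Set $\beta=\rho^2=\mathbb E\tau_X^2$ and $n=1/\beta\ge1$, which need not be an integer.

The classifier satisfies $2q(y|z)=e^{yu}/\cosh u$ for a linear function $u$ of $z$. Under the prior, $u\sim\mathcal N(0,s)$. If $s=0$, then $G=0$, so assume $s>0$. By (3),
$$G-\beta R\le\beta\,\mathbb E\Lambda(\tau_X),\qquad\Lambda(\tau):=\log\mathbb E_u\big[e^{n\tau u}\cosh^{-n}u\big].$$

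**Step 1: Reduction to $\tau\in\{0,1\}$.** We have $\cosh u=\prod_{j\ge1}(1+u^2/a_j)$ with $a_j=\pi^2(j-\frac12)^2$. Let $\omega=2\sum_j\gamma_j/a_j$, where the $\gamma_j$ are independent Gamma$(n,1)$ variables. Then $\cosh^{-n}u=\mathbb E_\omega e^{-\omega u^2/2}$. Integrating over $u$ gives
$$\Lambda(\tau)=\log\mathbb E_\omega\Big[(1+s\omega)^{-1/2}\exp\frac{sn^2\tau^2}{2(1+s\omega)}\Big].$$
This is a convex function of $\tau^2\in[0,1]$. Consequently,
$$\mathbb E\Lambda(\tau_X)\le(1-\beta)\Lambda(0)+\beta\Lambda(1)=\beta f(s),$$
where, with $\theta=\tanh u$,
$$f(s)=(n-1)\log\mathbb E_u\cosh^{-n}u+\log\mathbb E_u(1+\theta)^n.$$
Since $f(s)\to0$ as $s\to0$, it remains to prove $f'\le0$.

**Step 2: Monotonicity.** Let $\mathbb E_0$ and $\mathbb E_1$ denote expectations under $\mathcal N(0,s)$ tilted by $\cosh^{-n}u$ and by $(1+\theta)^n$, respectively. Writing $u=\sqrt s\,\xi$ and differentiating gives
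$$f'(s)=\frac n{2s}\big(Q_1-(n-1)Q_0\big),\qquad Q_0=\mathbb E_0[u\theta],\quad Q_1=\mathbb E_1[u(1-\theta)].$$
Gaussian integration by parts yields
$$Q_0/s=1-(n+1)\mathbb E_0\theta^2,\qquad Q_1/s=\mathbb E_1\big[(1-\theta)(n-1-(n+1)\theta)\big].$$
Put $\lambda=1/s+n+1$. Since $\theta^2\le u\theta$, the first identity gives $\lambda Q_0\ge1$. The second gives
$$\lambda Q_1=n-1+\mathbb E_1\big[(n+1)(1-\theta)(u-\theta)-(n-1)\theta\big].\tag{12}$$

We show that the expectation in (12) is nonpositive. For $u>0$, the points $\pm u$ have weights proportional to $e^{\pm nu}$ under $\mathbb E_1$. With $T=\tanh(nu)$, the weighted average of the integrand over these two points is
$$(n+1)(u-\theta)(T-\theta)-(n-1)\theta T=\theta T\big[(n+1)(u-\theta)(\coth u-\coth nu)-(n-1)\big].$$
Since $\sinh(tu)\ge t\sinh u$ for $t\ge1$,
$$\coth u-\coth nu=\int_1^n\frac{u\,dt}{\sinh^2(tu)}\le\frac{n-1}n\cdot\frac u{\sinh^2u}.$$
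In addition,
$$u(u-\theta)\le\min(u^2,u^4/3)\le\tfrac12(u^2+u^4/3)\le\tfrac12\sinh^2u.$$
The bracket above is thus at most $(n-1)\big(\frac{n+1}{2n}-1\big)\le0$. Hence $\lambda Q_1\le n-1\le(n-1)\lambda Q_0$, which proves $f'\le0$. $\blacksquare$

### A.4 Proof of Theorem 3.3

**The distribution.** Let $J$ be the $4\times4$ matrix of ones and $H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. For an integer $a\ge1$, put
$$m=\lceil a\log_2(4/3)\rceil,\qquad N=4^a2^m\ge(16/3)^a,\qquad U=(4I-J)^{\otimes a}\otimes H^{\otimes m}.$$
The entries of $U$ are nonzero integers of absolute value at most $3^a$. Their signs form the matrix $S=(2I-J)^{\otimes a}\otimes H^{\otimes m}$, which satisfies $SS^\top=NI$.

Write $|U|$ for the entrywise absolute value of $U$. The matrix $4I-J$ has rank $3$, and $|H|$ has rank $1$. Therefore
$$\operatorname{rank}U=3^a2^m\le2\cdot4^a,\qquad\operatorname{rank}|U|\le4^a.$$

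Let $d=2N$. Index inputs by $x=(i,\epsilon)$ and labels by $y=(j,\epsilon')$, with $1\le i,j\le N$ and $\epsilon,\epsilon'\in\{\pm1\}$. Take $X$ uniform and
$$P(Y=y|X=x)=(1+\epsilon\epsilon'S_{ij})/d.$$
Then $Y$ is uniform, and each input allows exactly $N$ labels. This gives $I(X;Y)=\log2$ and $\ell=1+\log2$. The matrix $(\epsilon\epsilon'S_{ij})$ has operator norm $2\sqrt N$, so $\rho=2\sqrt N/d=N^{-1/2}$.

**The model.** Define
$$V(x,y)=\epsilon\epsilon'U_{ij}-|U_{ij}|.$$
This is $0$ on allowed pairs and at most $-2$ on all other pairs. Its rank $\kappa$ is at most $3\cdot4^a$. Choose an orthonormal basis of its column space in $L^2(X)$. This gives a factorization
$$V(x,y)=w_y^\top\mu(x),\qquad\mathbb E\,\mu(X)\mu(X)^\top=I_\kappa,\qquad\|w_y\|^2=\mathbb EV(X,y)^2\le4\cdot9^a.$$

Let $Z=\mu(X)+\sigma\xi$ with $\sigma=3^{-a}/4$. The noise in each logit is a centered Gaussian with variance at most $1/4$. The logit of the true label has mean zero. Applying Jensen's inequality to the softmax normalizer gives
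$$G\ge\log(2N)-\log\big(N(1+e^{-2})e^{1/8}\big)>2/5.$$
The rate is
$$R=\kappa\big(\sigma^2/2+\log(1/\sigma)\big)\le3a\kappa\le9a\,4^a.$$
Thus $\beta_{VIB}\ge2/(45a\,4^a)$, whereas $\rho^{5/3}\le(16/3)^{-5a/6}$. Since $(16/3)^5>4^6$, we have $\beta_{VIB}\ge\rho^{5/3}$ for all large $a$. $\blacksquare$

### A.5 Proof of Proposition 5.1

Let $r(z)=\frac12e^{-|z|}$, let $\zeta\sim r$ be independent of $(X,Y)$, and put $w=\sqrt{\alpha\log d/40}$. Use the encoder $Z=\zeta+X(\log d)/w$. Give class $1$ the logit $wz$, and give every other class the logit $0$. Since $\log r$ is $1$-Lipschitz,
$$0<R\le\frac{\alpha\log d}{dw}.$$

For the gain, we use
$$\log\frac{q(y|z)}{p_y}=wz\,\mathbf 1\{y=1\}-\log\Big(1+\frac{e^{wz}-1}d\Big),\qquad\mathbb Ee^{w\zeta}=\frac1{1-w^2}\le\frac{40}{39}.$$
By Jensen's inequality, the expected gain given $X=0$ is at least
$$-\frac{w^2}{d(1-w^2)}\ge-\frac{\alpha\log d}{39d}.$$
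Given $X=1$, it is at least
$$\log d-\log\Big(\frac{79}{39}-\frac1d\Big)\ge\frac13\log d.$$
The last inequality is checked directly for $d=2$, and follows from $3^{2/3}>79/39$ for $d\ge3$.

Since $P(X=1)=\alpha/d$, we obtain $G\ge\frac4{13}\cdot\frac{\alpha\log d}d$. Using $\rho^2\le\alpha$, we conclude that $G/R\ge4w/13\ge\rho\sqrt{\log d}/25$. $\blacksquare$
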